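# Local Error Estimates with Absolute Constants for Radial Basis Function Interpolation

Claude

*Autonomous unpublished manuscript*

AMS classifications: 41A05, 41A25, 41A44, 41A63, 65D05

Keywords: Scattered data, Kriging, power function, best constants, thin plate splines, functions of exponential type.

## Abstract

Wu and Schaback bounded the Kriging function of radial basis function interpolation by a multiple of $h^{s/2-|\mu|}$, where $h$ is the local density of the centres. We prove this bound with a constant that is explicit up to an absolute factor. If the nonnegative spectral measure of the basis function has mass at most $BR^{-s}$ outside each slab $|t_1|\le R$, then for $2|\mu|<s$ and small $h$ the squared Kriging function is at most $C\frac{s}{s-2|\mu|}B(2h/\pi)^{s-2|\mu|}$. Here $C$ is independent of the dimension, the smoothness, the derivative and the basis function. For $r^s$ and $r^s\log r$, and for values or unmixed derivatives, the worst case is at least the same expression with $C=1/8$.

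A second estimate, for function values, needs no decay rate. Assume that the dimension is at least three, or that the Fourier transform is radially nonincreasing. For even $k$ and centres of density $h$ in a ball of radius $kh$, the Kriging function at the midpoint is at most $Ck^3$ times that of $k$ equidistant points on a diameter. For a fixed ball and a fixed basis function with positive nonincreasing transform, this comparison is attained up to a power of $h$ in every dimension.

## 1 Introduction

Let $X=\{x_j\}$ be a finite set of centres in $\mathbb R^n$, let $\mathbb P_q$ denote the polynomials of degree less than $q$, and let $\psi(x)=\phi(\|x\|)$ be conditionally strictly positive definite of order $q$. If no nonzero element of $\mathbb P_q$ vanishes on $X$, every function $f$ has exactly one interpolant

$$If(x)=\sum_j a_j\phi(\|x-x_j\|)+p(x) \tag{1.1}$$

such that $p\in\mathbb P_q$ and $\sum a_j\delta_{x_j}$ annihilates $\mathbb P_q$. We assume that the generalized Fourier transform $\hat\psi$ is a nonnegative function away from the origin, and we write

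$$d\nu(t)=(2\pi)^{-n}\hat\psi(t)\,dt=\Psi(\|t\|)\,dt .$$

Wu and Schaback [18] split the error into two factors,

$$|D^\mu(f-If)(x)|\le c_f\,\kappa_X^{(\mu)}(x),\qquad c_f^2=(2\pi)^{-n}\int|\hat f|^2\hat\psi^{-1}dt. \tag{1.2}$$

The *Kriging function* $\kappa_X^{(\mu)}$, now also called the power function, is the norm of the error functional. Let $K_\rho(x)$ be the closed ball of radius $\rho$ about $x$, and put

$$h_\rho(x)=\max_{y\in K_\rho(x)}\operatorname{dist}(y,X).$$

The main result of [18], Theorem 5.14, concerns transforms that are $\mathcal O(\|t\|^{-n-s})$ at infinity and not too singular at zero. It states that

$$\kappa_X^{(\mu)}(x)\le \mathrm{const}\cdot h_\rho(x)^{s/2-|\mu|} \tag{1.3}$$

for $2|\mu|<s$ and small $h_\rho(x)$. The constant produced by its proof grows very rapidly with $n$ and $s$. If $\hat\psi$ decays faster than every power, (1.3) only says that all orders occur.

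This paper addresses both limitations. **Throughout, $C$ and $c$ denote positive absolute constants**, which may change from line to line. The decay of $\hat\psi$ will be measured in a single coordinate, by

$$N(R)=\nu\{t:|t_1|>R\}. \tag{1.4}$$

If $N(R)\le BR^{-s}$ for all $R>0$ and $2|\mu|<s$, Theorem 5.1 gives

$$\kappa_X^{(\mu)}(x)^2\le C\,\frac{s}{s-2|\mu|}\,B\Big(\frac{2h}{\pi}\Big)^{s-2|\mu|}
\quad\text{whenever}\quad h_\rho(x)\le h\le\frac{\rho}{300((s+2)^2+q)} . \tag{1.5}$$

For $\phi(r)=\pm r^s$ or $\pm r^s\log r$ and $\mu=(m,0,\dots,0)$, the supremum over such $X$ is at least the right-hand side with $C=1/8$. In these cases the best constant in (1.3) is therefore known up to one absolute factor for all $n$, $s$ and $m$.

For arbitrary decay we compare $X$ with points on a line. Let $k\ge q$ be even, and let $Y$ consist of the points $x\pm he,x\pm3he,\dots,x\pm(k-1)he$, where $\|e\|=1$. If $n\ge3$, or if $\Psi$ is nonincreasing, Theorem 5.7 gives, for $\mu=0$,

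$$\kappa_X(x)\le Ck^3\,\kappa_Y(x)\quad\text{whenever}\quad h_{kh}(x)\le h . \tag{1.6}$$

This is not an asymptotic statement. It holds for all $h>0$ and uniformly in $\phi$, hence for all shape parameters, and the theorem also covers off-centre points of the ball. For fixed $\phi$ with positive nonincreasing $\Psi$ and a fixed ball, Theorem 6.3 shows that some $X$ attains the bound up to a power of $h$. To that accuracy, the worst case in $n$ variables reduces to one equidistant univariate problem.

The order in (1.3) is known to be optimal (Schaback [16]). Later work has treated other norms and smoother $f$; see Narcowich, Ward and Wendland [11], Johnson [7], and Karvonen, Santin and Wenzel [8]. The standard proofs [17] use local polynomial reproduction on a ball whose radius is quadratic in the degree. Constants growing geometrically with the smoothness, with an unspecified base, occur in Pesenson's sampling theory [13].

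For particular smooth kernels, exponential bounds are due to Madych and Nelson [10] and to Rieger and Zwicknagl [15], and Luh [9] computed admissible constants. Infinite grids were treated by Buhmann and Dyn [4]. Precise univariate results for inverse quadratics and Gaussians are due to Platte [14] and Yarotsky [19]. We know of no earlier estimate with the uniformity of (1.5) or (1.6).

Our method builds on three known ideas.

- Beurling [2] proved that sets of covering radius $h$ are sampling sets for frequencies below $\pi/(2h)$. Olevskii and Ulanovskii [12] derived this by examining the line from a maximum of the function to the nearest sample.
- Glazyrin, Karasev and Polyanskii [5] localized a similar maximum argument for polynomials, using a factor that vanishes on concentric spheres.
- Jetter, Stöckler and Ward [6] obtained coefficient vectors from the Hahn–Banach theorem.

The new steps are to construct a localizing factor from an arbitrary univariate interpolation formula, and to carry the maximum argument past the critical frequency with a controlled remainder.

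## 2 Dual formulation

We always assume

$$\int_{\|t\|\le1}\|t\|^{2q}d\nu+\int_{\|t\|>1}\|t\|^{2|\mu|}d\nu<\infty. \tag{2.1}$$

For a real vector $U=(u_j)$ put

$$g_U(t)=\sum_ju_je^{i\langle x_j,t\rangle}-(it)^\mu e^{i\langle x,t\rangle}.$$

The vector is *admissible* if $\sum u_jp(x_j)=D^\mu p(x)$ for all $p\in\mathbb P_q$. Equivalently, $g_U(t)=\mathcal O(\|t\|^q)$ at zero. Under the hypotheses of [18], Theorem 3.10 there states that

$$\kappa_X^{(\mu)}(x)^2=\inf_{U\text{ admissible}}\int|g_U|^2d\nu. \tag{2.2}$$

We take (2.2) as the definition whenever (2.1) holds, and we omit the superscript if $\mu=0$.

Let $\mathcal T$ be the real vector space of functions

$$f(y)=\int e^{i\langle y,t\rangle}a(t)\,dt,$$

where $a$ is integrable, has compact support, and satisfies $a(-t)=\overline{a(t)}$. Every locally bounded measurable weight $\omega\ge0$ on $[0,\infty)$ defines a seminorm

$$[f]_\omega=\sup_{\|e\|=1}\int\omega(|\langle t,e\rangle|)\,|a(t)|\,dt .$$

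**Lemma 2.3** *Let $\omega(\tau)=\mathcal O(\tau^q)$ at zero. If $|D^\mu f(x)|\le[f]_\omega$ for all $f\in\mathcal T$ that vanish on $X$, then*

$$\kappa_X^{(\mu)}(x)^2\le\int\omega(|t_1|)^2d\nu .$$

**Proof.** By the Hahn–Banach theorem there is a linear functional $\lambda$ on $\mathcal T$ with $|\lambda f|\le[f]_\omega$ that equals $D^\mu f(x)$ whenever $f|_X=0$. Then $D^\mu f(x)-\lambda f=\sum u_jf(x_j)$ for some real vector $U$, and so $|\int g_Ua\,dt|\le[f]_\omega$.

Insert $a=\overline{g_U}\,v$, where $v\ge0$ is radial, integrable and compactly supported. The Cauchy–Schwarz inequality and rotation invariance give

$$\int|g_U|^2v\,dt\le\int\omega(|t_1|)^2v\,dt .$$

If $v$ is the indicator of $K_\eta(0)$, the mean square of $g_U$ on this ball is $\mathcal O(\eta^{2q})$. Since $g_U$ is analytic, $U$ is admissible. Now let $v(t)$ increase to $\Psi(\|t\|)$. □

## 3 Functions of exponential type

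Put $\Lambda=\pi/2$. Let $\mathcal B_\sigma$ be the class of entire functions of exponential type at most $\sigma$ that are bounded on $\mathbb R$. These functions have spectrum in $[-\sigma,\sigma]$ and satisfy Bernstein's inequality $\|F'\|_\infty\le\sigma\|F\|_\infty$; see [3].

For $0<d\le1$ and $u=\Lambda d$ define

$$\mathcal RF=\frac{\sin u}{\Lambda}F'(0)+\frac{\sin u}{u}F(0)-F(d)-\sum_{j\ne0}(-1)^j\beta_jF(2j),
\qquad \beta_j=\frac{u\sin u}{j\pi(j\pi-u)}>0. \tag{3.1}$$

The identity $\mathcal RF=0$ on $\mathcal B_\Lambda$ is Valiron's classical interpolation formula. We need its remainder for larger type.

**Lemma 3.2** *We have $\sum_{j\neq0}\beta_j=u^{-1}\sin u-\cos u\le1$. For $\eta\ge0$ and $F\in\mathcal B_{\Lambda+\eta}$,*

$$|\mathcal RF|\le C\eta\|F\|_\infty .$$

**Proof.** The function

$$\Pi(\xi)=i\xi\,\frac{\sin u}{\Lambda}+\frac{\sin u}{u}-e^{i\xi d}$$

satisfies $|\Pi'|\le2$ and $\Pi(\pm\Lambda)=u^{-1}\sin u-\cos u$. On $[-\Lambda,\Lambda]$ it has mean zero, and its Fourier coefficient at $e^{2ij\xi}$, $j\ne0$, is

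$$(-1)^j\sin u\,\Big(\frac1{j\pi-u}-\frac1{j\pi}\Big)=(-1)^j\beta_j .$$

Evaluating the series at $\Lambda$ proves the first assertion.

The symbol $\varepsilon(\xi)=\mathcal R(e^{i\xi\,\cdot})$ is the difference between $\Pi$ and the $\pi$-periodic extension of $\Pi|_{[-\Lambda,\Lambda]}$. It vanishes on $[-\Lambda,\Lambda]$ and has Lipschitz constant at most 4.

Let $\eta>0$. Multiply $\varepsilon$ by the piecewise linear cutoff that is 1 for $|\xi|\le\Lambda+2\eta$ and 0 for $|\xi|\ge\Lambda+3\eta$. The product $\varepsilon_\eta$ satisfies $\|\varepsilon_\eta\|_2\le C\eta^{3/2}$ and $\|\varepsilon_\eta'\|_2\le C\eta^{1/2}$. Write $\varepsilon_\eta(\xi)=\int K(z)e^{i\xi z}dz$. Splitting at $|z|=1/\eta$ and using Plancherel's theorem gives

$$\|K\|_1\le C\big(\eta^{-1/2}\|\varepsilon_\eta\|_2+\eta^{1/2}\|\varepsilon_\eta'\|_2\big)\le C\eta .$$

For $F\in\mathcal B_{\Lambda+\eta}$ we have $\mathcal RF=\int KF$. Indeed, Fourier inversion proves this identity for $F(z)(\sin\theta z/\theta z)^2$ with small $\theta$, and we may let $\theta\to0$ by dominated convergence. The case $\eta=0$ follows by letting $\eta\to0$. □

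The next definition describes the error of a univariate formula that predicts the value at 0 from values at odd integers.

**Definition 3.3** *Let $J$ be a set of $k$ consecutive odd integers containing $1$ or $-1$. A* **rule** *on $J$ is a function*

$$g(\tau)=1-\sum_{l\in J}c_le^{il\tau},\qquad c_l\in\mathbb R .$$

*For $\sigma\ge0$ we put*

$$g^*(\sigma)=\max_{|\tau|\le\min(\sigma,\Lambda)}|g(\tau)|,\qquad V_g(\sigma)=\int_0^{\min(\sigma,\Lambda)}|g'(\tau)|\,d\tau .$$

A rule has degree less than $2k$ and satisfies

$$g(-\tau)=\overline{g(\tau)},\qquad g(\tau+\pi)=2-g(\tau). \tag{3.4}$$

Since $\operatorname{Re}g(\Lambda)=1$, it follows that $|g(\tau)|\le3g^*(|\tau|)$ for all real $\tau$. We also record some standard consequences of Markov's inequality.

**Lemma 3.5** *There is a number $L$ with $1\le L\le Ck^2$ such that, for every rule and $0<\sigma\le\Lambda$:*

a) *$|g^{(j)}|\le(L/\sigma)^jg^*(\sigma)$ on $[-\sigma,\sigma]$;*

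b) *$\tau^{-L}g^*(\tau)$ is nonincreasing for $\tau>0$;*

c) *$\sigma g^*(\sigma)^2\le8L\int_0^\sigma|g|^2$ and $V_g(\sigma)\le Ckg^*(\sigma)$.*

**Proof.** The even and odd parts of a trigonometric polynomial of degree at most $2k$ have the forms $p_1(\sin\frac\tau2)$ and $\cos\frac\tau2\,p_2(\sin\frac\tau2)$, with $\deg p_i\le4k$. Apply Markov's inequality to $p_1,p_2$ on $[-\sin\frac\sigma2,\sin\frac\sigma2]$, and use $\cos\frac\tau2\ge2^{-1/2}$. Iteration gives a).

By a), $(g^*)'(\tau)\le Lg^*(\tau)/\tau$ almost everywhere, which gives b). Also by a), $|g|\ge g^*(\sigma)/2$ on a subinterval of $[0,\sigma]$ of length $\sigma/(2L)$. Finally, $\operatorname{Re}g$ and $\operatorname{Im}g$ each have at most $4k+1$ intervals of monotonicity in $[0,\sigma]$. These two facts give c). □

## 4 Construction of multipliers for local error bounds

Fix a rule $g$ on $J$ with $g(0)=0$, and write $V=V_g$. Let $-r$ be the mean of $J$. Then $r+J$ is the part of the symmetric grid $\mathbb L=k+1+2\mathbb Z$ that lies in $[-k,k]$. Define

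$$G(z)=\frac12\int_0^\pi g'(\theta)e^{i(\Lambda-\theta)(z-r)}d\theta=\int_{-\Lambda}^{\Lambda}P(\xi)e^{i\xi z}d\xi. \tag{4.1}$$

By (3.4), $G$ is real on $\mathbb R$ and $G(r)=1$. The functions $e^{il\theta}$ with odd $l$ are orthogonal on $[0,\pi]$, so $G$ vanishes on $\mathbb L\setminus[-k,k]$. Moreover $|P(\xi)|=\frac12|g'(\Lambda-|\xi|)|$, and hence for $\tau\ge0$

$$\int_{\tau+|\xi|>\Lambda}|P(\xi)|\,d\xi=V(\tau),\qquad
\int(\tau+|\xi|-\Lambda)_+|P(\xi)|\,d\xi=\int_0^\tau V. \tag{4.2}$$

To extend $G$ to $\mathbb R^n$, choose a unit vector $e$ and put

$$E_\xi(y)=\cos(\xi\|y\|)+i\langle y,e\rangle\frac{\sin(\xi\|y\|)}{\|y\|},\qquad
\mathbf G(y)=\int_{-\Lambda}^\Lambda P(\xi)E_\xi(y)\,d\xi .$$

Clearly $|E_\xi|\le1$. On a line $y_0+ze'$ with $y_0\perp e'$ and $\|e'\|=1$, we have $\|y\|^2=\|y_0\|^2+z^2$. The cosine and the quotient above are entire functions of $\|y\|^2$, and $|\,\|y_0\|^2+z^2|^{1/2}\le\|y_0\|+|z|$ for complex $z$. Thus **the restriction of $E_\xi$ to every line belongs to $\mathcal B_{|\xi|}$**.

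On lines through the origin,

$$\mathbf G(ze')=\frac{1+\langle e',e\rangle}{2}G(z)+\frac{1-\langle e',e\rangle}{2}G(-z). \tag{4.3}$$

Therefore $\mathbf G$ is real, $\mathbf G(re)=1$, and $\mathbf G$ vanishes on the spheres about 0 of radii $k+1,k+3,\dots$. These spheres will replace the centres that are missing outside $K_k(0)$.

**Lemma 4.4** *Assume one of the following:*

(i) *$h_k(0)\le1$ and $\gamma=1/k$;*

(ii) *$h_{4k}(0)\le1-\gamma$ with $0<\gamma<1$.*

*Then every $f\in\mathcal T$ that vanishes on $X$ satisfies $\|f\mathbf G\|_\infty\le C[f]_\omega$, where*

$$\omega(\tau)=\begin{cases}V(\tau)+\gamma^{-1}\int_0^\tau V,&0\le\tau\le\pi,\\[2pt] \gamma^{-2}V(\Lambda),&\tau>\pi.\end{cases} \tag{4.5}$$

**Proof.** Put $M=\|f\mathbf G\|_\infty$ and $\delta=[f]_V$. Since $V\le\omega$, we may assume $M>8\delta$.

We first locate the maximum. By (4.2) and (4.3), on any line through the origin

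$$(f\mathbf G)(ze')=\int A(\xi)e^{i\xi z}d\xi,\qquad A\in L_1(\mathbb R),\qquad\int_{|\xi|>\Lambda}|A|\le\delta .$$

As in the usual aliasing estimate, replace $e^{i\xi z}$ by $(-1)^{j(k+1)}e^{i(\xi-j\pi)z}$ for $|\xi-j\pi|<\Lambda$. This changes the integral by at most $2\delta$, and does not change it for $z\in\mathbb L$. The new integral has an integrable spectral density on $[-\Lambda,\Lambda]$ and vanishes on $\mathbb L\setminus[-k,k]$. By uniqueness of Fourier coefficients it equals

$$\sum_{y\in\mathbb L\cap[-k,k]}(f\mathbf G)(ye')\,\frac{\sin\Lambda(z-y)}{\Lambda(z-y)} .$$

For $|z|\ge4k$ this sum has modulus at most $kM/(3k\Lambda)<M/4$. Consequently

$$|(f\mathbf G)(y)|\le M/4+2\delta\le M/2\qquad\text{for }\|y\|\ge4k. \tag{4.6}$$

After changing the sign of $f$ if necessary, $(f\mathbf G)(y^*)=M$ for some $y^*\in K_{4k}(0)$. There is a zero $y^*+de'$ of $f\mathbf G$ with $\|e'\|=1$ and $0<d\le1$. In case (i) it is a centre if $\|y^*\|\le k$, and a point of one of the spheres otherwise. In case (ii) it is a centre, and $d\le1-\gamma$.

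Put $F(z)=(f\mathbf G)(y^*+ze')$. Then $F(0)=M$ and $F'(0)=F(d)=0$. By (4.6), $|F(2j)|\le M/2$ for $j\ge4k$. Since $\cos u\ge1-d$ and $\beta_j\ge d^2/(2\pi j^2)$ for $j\geq1$, the first part of Lemma 3.2 gives

$$\mathcal RF=M\cos u+\sum_{j\ne0}\beta_j\big(M-(-1)^jF(2j)\big)
\ge M\Big(1-d+\frac{d^2}{16\pi k}\Big)\ge c\gamma M. \tag{4.7}$$

To bound $\mathcal RF$ from above, write $\tau=|\langle t,e'\rangle|$. Split $F=F_1+F_2$ by restricting $a(t)$ to $\tau\le\pi$ and to $\tau>\pi$. Both parts are real.

The function $F_1$ is a superposition, with weight $a(t)P(\xi)$, of the restrictions of $e^{i\langle y,t\rangle}E_\xi(y)$ to our line. These restrictions are bounded by 1 and lie in $\mathcal B_{\tau+|\xi|}$. Hence $F_1\in\mathcal B_{3\Lambda}$, and Lemma 3.2 and (4.2) give

$$|\mathcal RF_1|\le C\delta_1,\qquad \delta_1=\int_{\tau\le\pi}\Big(\int_0^\tau V\Big)|a(t)|\,dt .$$

For the other part,

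$$\|F_2\|_\infty\le\delta_2:=V(\Lambda)\int_{\tau>\pi}|a(t)|\,dt\le\delta\le M .$$

The function $M+\delta_2-F_1$ is nonnegative on $\mathbb R$ and at most $2\delta_2$ at zero. By Bernstein's inequality its second derivative is bounded by $CM$. Taylor's formula therefore gives $F_1'(0)^2\le CM\delta_2$. Since $F_2'(0)=-F_1'(0)$,

$$|\mathcal RF_2|\le|F_2'(0)|+3\delta_2\le C\sqrt{M\delta_2}.$$

Together with (4.7) this yields $\gamma M\le C(\delta_1+\sqrt{M\delta_2})$. Thus

$$M\le C(\gamma^{-1}\delta_1+\gamma^{-2}\delta_2)\le C[f]_\omega .\qquad\square$$

If the unit of length is $H$ instead of 1, the lemma holds with $\omega(H\tau)$ in place of $\omega(\tau)$.

## 5 Error bounds

We first apply case (ii) of Lemma 4.4 to the rule given by polynomial interpolation.

**Theorem 5.1** *Let $B>0$, $m=|\mu|$ and $s>2m$. Assume (2.1) and $N(R)\le BR^{-s}$ for all $R>0$. Then*

$$\kappa_X^{(\mu)}(x)^2\le C\,\frac{s}{s-2m}\,B\Big(\frac{2h}{\pi}\Big)^{s-2m} \tag{5.2}$$

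*for all $X$ and $x$ with*

$$h_\rho(x)\le h\le\frac{\rho}{300((s+2)^2+q)}. \tag{5.3}$$

*If the bound on $N$ holds only for large $R$, then (5.2) holds for $h_\rho(x)\le h\le h_0$, where $h_0>0$ is independent of $X$ and $x$.*

**Proof.** Put $p=s+2$, $\gamma=1/p$ and $H=h/(1-\gamma)$. Let $k$ be the least even integer with $k\ge\max(q,36p^2)$. Then $4kH\le8kh\le\rho$. Taking $x$ as origin and $H$ as unit of length, we are in case (ii) of Lemma 4.4.

Let $J=\{\pm1,\pm3,\dots,\pm(k-1)\}$ and

$$g(\tau)=\int_0^\tau\sin^{k-1}\theta\,d\theta\Big/\int_0^\Lambda\sin^{k-1}\theta\,d\theta ,$$

a formula familiar from Daubechies' filters. This is a rule on $J$, because $g'$ is a combination of the functions $\sin l\tau$, $l\in J$, and $g(\Lambda)=1$. Here $r=0$, the function $P$ in (4.1) is an even probability density, and $\mathbf G(y)=G(\|y\|)$.

The substitution $\sin\theta=y\sin\tau$ shows that $V(\tau)=g(\tau)\le\sin^k\tau$ on $[0,\Lambda]$. In particular $V(\Lambda-\xi)\le e^{-k\xi^2/2}$ for $0\le\xi\le\Lambda$. With $v=\tau/\Lambda$ we obtain

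$$V(\tau)\le2v^{2p}\qquad(0\le v\le1). \tag{5.4}$$

Indeed, for $v\le\frac12$ we have $\sin^k\tau\le2^{p-k/2}\tau^{2p}\le v^{2p}$. For $v\ge\frac12$ and $\xi=\Lambda-\tau$ we have $v^{-2p}\le e^{3p\xi}$ and $3p\xi-k\xi^2/2\le\frac18$.

By (4.2) we also have

$$\int e^{p|\xi|}P(\xi)\,d\xi\le1+p\int_0^\infty e^{p\xi-k\xi^2/2}d\xi\le1+\tfrac16\sqrt{2\pi}\,e^{1/72}\le\tfrac32. \tag{5.5}$$

The weight (4.5) is at most $4v^{2p}$ for $v\le1$, at most $C(1+s\log v)$ for $1\le v\le2$, and equal to $p^2\le C2^{s/4}$ for $v>2$. Hence

$$\omega(\tau)\le C\min(v^s,v^{s/4}).$$

For the derivatives we introduce a second weight,

$$\omega_1(\tau)=\int_{\tau+|\xi|>\Lambda}\Big(\frac{\tau+|\xi|}{\Lambda}\Big)^mP(\xi)\,d\xi .$$

Since $(\tau+|\xi|)/\Lambda\le\max(1,v)e^{|\xi|}$, the Cauchy–Schwarz inequality, (5.5) and (5.4) give

$$\omega_1(\tau)\le\max(1,v)^m\big(\tfrac32V(\tau)\big)^{1/2}\le2\min(v^s,v^m).$$

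Also $\omega_1\le2^mV$ on $[0,\Lambda]$. Therefore $\Omega=\omega+\omega_1$ is $\mathcal O(\tau^k)$ at zero.

Let $f\in\mathcal T$ vanish on $X$, let $e'$ be a unit vector, and put $F(z)=f(ze')G(z)$. Write $F$ as a double integral over $t$ and $\xi$. For $0\le j\le m$, the part with $|\langle t,e'\rangle|+|\xi|>\Lambda$ has $j$-th derivative bounded by $\Lambda^j[f]_{\omega_1}$. The remaining part lies in $\mathcal B_\Lambda$. Bernstein's inequality and Lemma 4.4 yield

$$\Lambda^{-j}|F^{(j)}(0)|\le\|F\|_\infty+2[f]_{\omega_1}\le C[f]_\Omega\qquad(0\le j\le m).$$

Let $S=\max_{j\le m}\Lambda^{-j}|\partial_{e'}^jf(0)|$. We have $G(0)=1$, and by (5.5), for $j\le m$,

$$\sum_{i=1}^j\binom ji\Lambda^{-i}|G^{(i)}(0)|\le\int\Big[\Big(1+\frac{|\xi|}{\Lambda}\Big)^j-1\Big]P(\xi)\,d\xi\le\frac12 .$$

Leibniz' rule now gives $S\le C[f]_\Omega+S/2$. Thus $|\partial_{e'}^mf(0)|\le C\Lambda^m[f]_\Omega$ for every $e'$.

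By Banach's theorem [1], the norm of a real symmetric multilinear form on a Euclidean space is attained on the diagonal. The same bound therefore holds for $D^\mu f(0)$. Returning to the original unit of length, we obtain from Lemma 2.3

$$\kappa_X^{(\mu)}(x)^2\le C\Big(\frac{\Lambda}{H}\Big)^{2m}\int\Omega(H|t_1|)^2d\nu. \tag{5.6}$$

Put $b=\max(m,s/4)<s/2$ and $\Theta(v)=\min(v^{2s},v^{2b})$. Then $\Omega(\tau)^2\le C\Theta(\tau/\Lambda)$, and

$$\int\Theta\Big(\frac{H|t_1|}{\Lambda}\Big)d\nu=\int_0^\infty N\Big(\frac{\Lambda v}{H}\Big)\Theta'(v)\,dv
\le B\Big(\frac H\Lambda\Big)^s\Big(2+\frac{2b}{s-2b}\Big).$$

The last factor is at most $3s/(s-2m)$. Since $(H/h)^s=(1+\frac1{s+1})^s\le3$, this proves (5.2).

Finally, suppose that the bound on $N$ holds only for $R\ge R_0$. The last calculation then applies to the restriction of $\nu$ to $|t_1|>R_0$. By (2.1), the rest of $\nu$ contributes $\mathcal O(H^{2k-2m})$ to (5.6). This is absorbed for small $h$, because $2k>s$. □

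The hypothesis $\hat\psi(t)=\mathcal O(\|t\|^{-n-s})$ implies $N(R)=\mathcal O(R^{-s})$ at infinity. Thus Theorem 5.1 contains Theorem 5.14 of [18].

We now use case (i) of Lemma 4.4 with an arbitrary rule. Let

$$w(\tau)=\int_{\mathbb R^{n-1}}\Psi\big(\sqrt{\tau^2+\|t'\|^2}\big)\,dt'$$

be the density of $t_1$ under $\nu$; for $n=1$ this means $w(\tau)=\Psi(|\tau|)$. It is nonincreasing on $(0,\infty)$ if $\Psi$ is. For $n\ge3$ it is nonincreasing for every $\Psi$, being a multiple of

$$\int_\tau^\infty\Psi(R)(R^2-\tau^2)^{(n-3)/2}R\,dR .$$

**Theorem 5.7** *Assume (2.1) with $\mu=0$, and let $n\ge3$ or let $\Psi$ be nonincreasing. Let $J$ be as in Definition 3.3 with $k\ge q$. For $h>0$ and a unit vector $e$, let $Y=\{x+lhe:l\in J\}$, and let $z$ be the barycentre of $Y$. Then every set $X$ with $h_{kh}(z)\le h$ satisfies*

$$\kappa_X(x)\le Ck^3\kappa_Y(x).$$

**Proof.** Admissible vectors for $Y$ correspond to rules with $g(\tau)=\mathcal O(\tau^q)$, and

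$$\kappa_Y(x)^2=\inf_g\,2\int_0^\infty|g(h\tau)|^2w(\tau)\,d\tau .$$

Fix such a rule. Choose $l_0\in J\cap\{1,-1\}$ and put $\tilde g=g-g(0)e^{il_0\tau}$. This rule vanishes at zero, and it equals $g$ if $q\ge1$. Let $V=V_{\tilde g}$, and let $\omega$ be given by (4.5) with $\gamma=1/k$.

Take $z$ as origin and $h$ as unit of length. Then $x=re$ and $\mathbf G(x)=1$. Lemmas 4.4 and 2.3 give, in the original units,

$$\kappa_X(x)^2\le C\int_0^\infty\omega(h\tau)^2w(\tau)\,d\tau .$$

The nonincreasing function $w$ is a superposition of indicators of intervals $(0,\sigma)$. It therefore suffices to prove

$$\int_0^\sigma\omega^2\le Ck^6\int_0^\sigma|g|^2\qquad\text{for all }\sigma>0. \tag{5.8}$$

We have $V\le V_g+2|g(0)|$. By Lemma 3.5 c),

$$\omega(\tau)\le CkV(\tau)\le Ck^2g^*(\tau)\qquad(\tau\le\pi).$$

The first inequality of Lemma 3.5 c), applied at $\min(\sigma,\Lambda)$, now proves (5.8) for $\sigma\le\pi$.

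For $\tau>\pi$, Parseval's identity gives

$$\omega(\tau)^2=k^4V(\Lambda)^2\le Ck^4\int_0^\pi(|g'|^2+|g|^2)\le Ck^6\int_0^\pi|g|^2 .$$

Since $|g|$ is even and $2\pi$-periodic, $\sigma\int_0^\pi|g|^2\le2\pi\int_0^\sigma|g|^2$ for $\sigma>\pi$. This completes the proof of (5.8). □

The quantity $\kappa_Y(x)$ involves only the values of $\phi$ at multiples of $h$. It is the Kriging function of univariate interpolation with $\phi$, and it does not depend on $n$.

## 6 Lower bounds

For $x\in K_\rho(0)$ define the worst case

$$W^{(\mu)}(x,h)=\sup\{\kappa_X^{(\mu)}(x):X\text{ finite},\ h_\rho(0)\le h\}.$$

As in Beurling's theorem, the unfavourable centres lie on parallel hyperplanes.

**Theorem 6.1** *Assume (2.1) with $\mu=(m,0,\dots,0)$, and let $\Psi$ be nonincreasing. Then for all $h,\rho>0$*

$$W^{(\mu)}(0,h)^2\ge\frac18\int_{|t_1|>\pi/(2h)}t_1^{2m}\,d\nu .$$

**Proof.** Let $0<h'<h$, $R=\pi/(2h')$ and $\zeta=\pm1$. The hyperplanes $e^{2iRy_1}=\zeta$ are $2h'$ apart, so their union contains a finite set $X$ with $h_\rho(0)\le h$. For every $U$,

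$$g_U(t)-\zeta g_U(t-2Re_1)=-i^m\big(t_1^m-\zeta(t_1-2R)^m\big).$$

If $t_1>R$, then $\Psi(\|t\|)\le\Psi(\|t-2Re_1\|)$. Hence

$$\int_{t_1>R}\big(t_1^m-\zeta(t_1-2R)^m\big)^2d\nu\le4\,W^{(\mu)}(0,h)^2 .$$

The average of the left-hand side over the two signs is at least $\frac12\int_{|t_1|>R}t_1^{2m}d\nu$. Now let $h'\to h$. □

For the converse of Theorem 5.7 we fix $\phi$ and $\rho$ and take $\mu=0$. Write $x=\|x\|e$ with $\|e\|=1$, and put

$$J=\{l\text{ odd}:\big|\|x\|+lh\big|\le\rho-h\},\qquad Y=x+hJe,\qquad
\mathcal E^2=\inf_g\int_{\|t\|\ge1}g^*(h\|t\|)^2d\nu, \tag{6.2}$$

where $g$ runs over all rules on $J$. The notation $a\preceq b$ means that $a\le h^{-A}b$ for $h\le h_0$. Here $A$ depends only on $n$ and $q$, while $h_0$ may also depend on $\phi$ and $\rho$.

**Theorem 6.3** *Assume (2.1), and let $\Psi$ be positive and nonincreasing. Then, uniformly for $x\in K_\rho(0)$,*

$$W(x,h)\preceq\kappa_Y(x)\preceq\mathcal E\preceq W(x,h).$$

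**Proof.** For small $h$ the set $J$ contains $-1,-3,\dots,-(2q+1)$ and has $k\le\rho/h$ elements. The ball in Theorem 5.7 lies in $K_\rho(0)$, which gives the first inequality.

Next let $g$ be any rule on $J$. Subtract the real combination of $e^{-i\tau},\dots,e^{-i(2q-1)\tau}$ that has the same derivatives of order less than $q$ at zero. Call the resulting rule $\tilde g$. By Lemma 3.5 a) with $\sigma=h$, the subtracted coefficients have modulus $\preceq g^*(h)$. The same lemma and Taylor's formula give

$$|\tilde g(h\langle t,e\rangle)|\preceq\begin{cases}\|t\|^qg^*(h),&\|t\|\le1,\\ g^*(h\|t\|),&\|t\|\ge1.\end{cases}$$

Now use (2.1), the monotonicity of $g^*$, and $\nu\{\|t\|\ge1\}>0$. This proves $\kappa_Y(x)\preceq\mathcal E$.

For the last inequality we construct a set of centres. Put $h'=h-h^3$. Let $r_i$ be those numbers $\|x\|+(i+\frac12)h'$, $i\in\mathbb Z$, that lie in $[\rho-3h,\rho]$. There are at most four of them, and the smallest is at most $\rho-2h$. Let $Z$ be the set of all $y\in K_\rho(0)$ such that

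$$\|y\|=r_i\text{ for some }i\qquad\text{or}\qquad\langle y-x,e\rangle\in h'J .$$

Every $y\in K_\rho(0)$ is within $h'$ of $Z$. This is clear outside the smallest sphere. From a point inside it, move parallel to $e$ by at most $h'$ to a hyperplane $\langle\,\cdot-x,e\rangle=lh'$ with $l$ odd. Either the path meets the sphere, or $|\|x\|+lh'|\le\rho-2h$. In the second case $l\in J$, because $|l|h^3\le h$ for small $h$.

Let $X$ be a maximal $h^3$-separated subset of $Z$. Then $h_\rho(0)\le h$. Since $\operatorname{dist}(x,Z)\ge h'/2$, the set $X\cup\{x\}$ is also $h^3$-separated, and it has $\mathcal O(h^{-3n})$ points. For an admissible vector $U$ write

$$\lambda f=f(x)-\sum_ju_jf(x_j),\qquad\|\lambda\|^2=\int|g_U|^2d\nu,\qquad Q(R)=\int_{\|t\|\le R}|g_U|^2dt\le\frac{\|\lambda\|^2}{\Psi(R)} .$$

Every Schwartz function $f$ with spectrum in $K_R(0)$ satisfies

$$|\lambda f|^2\le\|f\|_2^2\,Q(R). \tag{6.4}$$

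Fix a real Schwartz function $b$ with $b(0)=1$ and spectrum in $K_1(0)$, and put

$$\chi(y)=b(h^2(y-x))\prod_i\frac{\|y\|^2-r_i^2}{\|x\|^2-r_i^2}.$$

Its spectrum lies in $K_{h^2}(0)$, and $\|\chi\|_2+\|\chi\|_\infty\preceq1$. Since $\chi(x)=1$ and $\chi$ vanishes on the spheres,

$$g(\tau)=\lambda\big(\chi\,e^{i\tau\langle\,\cdot-x,e\rangle/h'}\big)$$

is a rule on $J$.

For $R\ge1$ and $|\tau|\le(1-h^2)^2hR$, the argument of $\lambda$ has spectrum in $K_R(0)$. Apply (6.4) and Lemma 3.5 b), noting that $(1-h^2)^{-2L}$ stays bounded as $h\to0$. We obtain $g^*(hR)^2\Psi(R)\preceq\|\lambda\|^2$, uniformly for $R\ge1$. With $R_1=h^{-3n-4}$ it follows that

$$\int_{1\le\|t\|\le R_1}g^*(h\|t\|)^2d\nu\preceq\|\lambda\|^2. \tag{6.5}$$

It remains to treat $\|t\|>R_1$. Let $u^*\ge1$ be the largest modulus of a coefficient of $\lambda$, attained at the point $z\in X\cup\{x\}$. For $R\ge R_1$, separation and the decay of $b$ give

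$$|\lambda\, b(R(\cdot-z))|\ge u^*\big(1-\mathcal O(h^{-3n-3}/R)\big)\ge u^*/2 .$$

By (6.4), $(u^*)^2\operatorname{vol}K_R(0)\preceq Q(R)$, uniformly for $R\ge R_1$. The sets $\{t:\Psi(\|t\|)>\sigma\}$ are balls. Integrating over the levels $\sigma$ for which their radius exceeds $R_1$ gives

$$(u^*)^2\,\nu\{\|t\|>R_1\}\preceq\|\lambda\|^2 .$$

Since $g^*\preceq u^*$ everywhere, this and (6.5) show that $\mathcal E\preceq\|\lambda\|$. Taking the infimum over $U$ gives $\mathcal E\preceq\kappa_X(x)\le W(x,h)$. □

## 7 Special radial basis functions

The Fourier transforms used here can be found in [17, Chapters 6 and 8]. Signs are chosen so that $\hat\psi>0$.

For $\phi(r)=\pm r^s$ with $s>0$, $s\notin2\mathbb N$,

$$\hat\psi(t)=\frac{2^{n+s}\pi^{n/2}\Gamma(\frac{n+s}2)}{|\Gamma(-s/2)|}\,\|t\|^{-n-s}.$$

For $\phi(r)=\pm r^s\log r$ with even $s>0$, the factor $1/|\Gamma(-s/2)|$ is replaced by $\frac12(s/2)!$. Integration over $t_2,\dots,t_n$ removes the dimension and gives $N(R)=B_sR^{-s}$, with

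$$B_s=\tfrac2\pi\Gamma(s)\,|\sin(\pi s/2)|\qquad\text{and}\qquad B_s=\Gamma(s)$$

in the two cases, respectively. Theorems 5.1 and 6.1 now give

**Theorem 7.1** *For these basis functions let $q>s/2>m$ and $\mu=(m,0,\dots,0)$. If $h\le\rho/(300((s+2)^2+q))$, then in every dimension*

$$\frac18\,\frac{sB_s}{s-2m}\Big(\frac{2h}\pi\Big)^{s-2m}\le W^{(\mu)}(0,h)^2\le C\,\frac{sB_s}{s-2m}\Big(\frac{2h}\pi\Big)^{s-2m}.\qquad\square$$

For Matérn functions, $\Psi(R)$ is a multiple of $(\alpha^2+R^2)^{-(n+s)/2}$ with $\alpha,s>0$, and $w(\tau)$ is a multiple of $(\alpha^2+\tau^2)^{-(1+s)/2}$. Put $\sigma(R)=-RN'(R)/N(R)$. Then

$$\frac1{\sigma(R)}=\int_1^\infty\frac{w(Rv)}{w(R)}\,dv ,$$

and the integrand decreases to $v^{-1-s}$ as $R$ increases. Thus $\sigma$ is increasing and $0<\sigma\le s$. For $R_h=\pi/(2h)$, the function $R^{\sigma(R_h)}N(R)$ is therefore largest at $R=R_h$. We apply Theorem 5.1 with the exponent $\sigma(R_h)$, together with Theorem 6.1, and obtain

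**Theorem 7.2** *For Matérn functions with any $\alpha,s>0$, in every dimension, and for $h\le\rho/(300((s+2)^2+q))$,*

$$\tfrac18N\Big(\frac{\pi}{2h}\Big)\le W(0,h)^2\le C\,N\Big(\frac{\pi}{2h}\Big).\qquad\square$$

To illustrate Theorem 6.3, consider the multiquadrics $\phi(r)=\pm(\alpha^2+r^2)^{s/2}$ with $\alpha>0$, $s\notin\{0,2,4,\dots\}$ and $q>s/2$. Here $\Psi(R)$ is a positive multiple of $R^{-(n+s)/2}\mathcal K_{(n+s)/2}(\alpha R)$, where $\mathcal K$ is the modified Bessel function of the second kind. It is decreasing, and for $R\ge1$ it is comparable to a power of $R$ times $e^{-\alpha R}$.

Since $g^*(hR)$ is constant for $R\ge\pi/(2h)$, the power of $R$ and the dimension affect $\mathcal E$ in (6.2) only by a power of $h$. We may therefore compare with the univariate function $\operatorname{sech}(\pi r/(2\alpha))$, with $q=0$, whose transform is a multiple of $\operatorname{sech}(\alpha t)$. Its squared Kriging function is the quotient of the Gram determinants on $Y\cup\{x\}$ and on $Y$. Cauchy's determinant formula gives

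$$\kappa_Y(x)=\prod_{y\in Y}\tanh\frac{\pi\|x-y\|}{2\alpha}.$$

Apply Theorem 6.3 to both basis functions, and compare the logarithm of this product with an integral, using monotonicity on each side of $x$. For a fixed multiquadric and fixed $\rho$ we find, uniformly on $K_\rho(0)$ as $h\to0$,

$$\log W(x,h)=-\frac1{2h}\int_{-\rho}^{\rho}\log\coth\frac{\pi\,\big|y-\|x\|\big|}{2\alpha}\,dy+\mathcal O\Big(\log\frac1h\Big). \tag{7.3}$$

**Remarks.** The following points remain open or untreated.

- The absolute constants $C$ have not been evaluated, and the restriction on $h$ in (5.3) is not claimed to be optimal.
- Theorems 5.7 and 6.3 concern function values only. We do not know whether the factor $k^3$ in Theorem 5.7 can be replaced by a constant.
- The powers of $h$ lost in Theorem 6.3 make it informative mainly when convergence is faster than algebraic. For the algebraic examples, Theorems 7.1 and 7.2 lose no such power.
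- As in [18], all results bound the second factor in (1.2). The requirement $c_f<\infty$ on the interpolated function is unchanged.
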